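# Exact Mixing Rates for Randomly Switched Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for models identified from a single trajectory often contain a $\beta$-mixing coefficient of the data. For a linear system, this coefficient decays at a rate set by the spectral radius. This paper determines what replaces the spectral radius when the system switches independently at random between linear modes. Under smoothness and irreducibility conditions, $\beta(k)^{1/k}$ converges to the median of three numbers: the spectral radius of the averaged mode, and the smallest growth rates of the moments of order at most one and at most two of the products of modes. Only almost sure stability is required, and the limit does not depend on the noise distribution. The result gives the shortest spacing allowed by recent error bounds for quantized models. For their three-mode benchmark, the rate is $0.7675\ldots$

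**Keywords:** Switched systems, system identification, mixing coefficients, products of random matrices

## 1. Introduction

This paper connects the stability theory of switched systems with the statistical guarantees available for their identification. Metakalard, Lauer, Colin and Gilson (2026) bound the risk of a quantized model from its number of bits and from $\mu'=\lfloor n/a\rfloor$ observations taken $a$ steps apart. Their bound holds with confidence $1-\delta$ provided that

$$(\mu'-1)\,\beta(a)<\delta. \tag{1}$$

For linear systems, they relate $\beta(a)$ to the spectral radius. For their main application, a randomly switched system, the coefficient is not evaluated and the spacing is chosen by hand. We therefore ask: *what is the exact decay rate of $\beta(k)$ for a randomly switched linear system?*

The usual stability indices do not answer this question. The spectral radii of individual modes, the joint spectral radius and the mean-square growth rate can all exceed one while the system mixes exponentially fast. Conversely, a switched system can mix strictly faster than each of its modes.

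### 1.1 Related Work

Two lines of work give upper bounds on the mixing coefficients of such systems.

- **Drift and minorization.** Geometric ergodicity of autoregressions with random coefficients goes back to Feigin and Tweedie (1985) and Pham (1986). See Alsmeyer (2003) for iterated Lipschitz maps, Stelzer (2009) for Markov switching, and Lovas, Rásonyi and Truquet (2025) for chains in dependent random environments. These methods apply widely but do not identify the best base of the exponential.
- **Contraction and smoothing.** Two trajectories driven by the same noise approach each other, and a final smoothing step converts their distance into total variation (Roberts and Rosenthal, 2002; Madras and Sezer, 2010). In our setting, this argument gives the upper bound denoted by $\lambda_1$ below.

Exact rates are known for classes of stochastically ordered chains (Lund and Tweedie, 1996), but switched systems generally preserve no order. The scalar form of $\lambda_1$ is also the survival rate of a subcritical branching process in a random environment (Geiger, Kersting and Vatutin, 2003). To our knowledge, the exact mixing rate of a switched linear system has not been determined before.

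We borrow the norm inequalities for irreducible families of matrices from Feng (2009) and Feng and Käenmäki (2011). The separation of affine functions from a contracting Hölder seminorm follows the quasi-compactness method (Hennion and Hervé, 2001).

### 1.2 Contributions

- **An exact rate.** We prove that $\beta(k)^{1/k}$ converges and identify its limit. Modes may be unstable or singular, the noise may be asymmetric, and the stationary state may have no mean.
- **A sharper upper bound.** Averaging over the modes causes cancellations that contraction arguments miss. An explicit nonasymptotic bound captures them.
- **Matching lower bounds.** We show that no further cancellation affects the rate. These bounds hold even for the weaker $\alpha$-mixing coefficient.
- **Consequences for identification.** We obtain the asymptotically shortest spacing satisfying (1), and the exact order of $\beta(k)$ for the switched benchmark.

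### 1.3 Paper Organization

Section 2 sets up the framework and Section 3 gives upper bounds. Section 4 states the exact rate, which Section 5 refines in two regimes. Examples follow in Section 6 and conclusions in Section 7. The lower bounds are proved in the appendices.

## 2. Switching Framework

Consider the system

$$X_t=A_tX_{t-1}+\xi_t,\qquad A_t=A(s_t),\qquad X_t\in\mathbb R^d. \tag{2}$$

The pairs $(s_t,\xi_t)$ are i.i.d., each mode $s_t\in\{1,\dots,C\}$ has positive probability, and $\mathbb E|\xi_1|^2<\infty$. The noise need not be centered and may depend on the current mode.

Let $\Pi_k=A_k\cdots A_1$. The trajectory started at $x$ is $X_k^x=\Pi_kx+R_k$, where $R_k=\sum_{j=1}^kA_k\cdots A_{j+1}\xi_j$. We write $P^kf(x)=\mathbb Ef(X_k^x)$. Using Euclidean and operator norms, define for $q>0$

$$\bar A=\mathbb EA_1,\qquad m_k(q)=\mathbb E\|\Pi_k\|^q,\qquad \kappa(q)=\lim_{k\to\infty}m_k(q)^{1/k}.$$

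The limit exists by submultiplicativity, and $\kappa(q)^{1/q}$ is nondecreasing by Jensen's inequality. Either $\kappa\equiv0$, or $\kappa$ is positive and $\Lambda=\ln\kappa$ is convex.

**Hypothesis 1 (stability).** $\kappa(q)<1$ for some $q>0$.

This is equivalent to a negative top Lyapunov exponent. Iterating (2) backwards gives a unique stationary law $\pi$, with $\mathbb E|X_0|^q<\infty$ whenever $q\le2$ and $\kappa(q)<1$. From now on, $(X_t)$ is stationary.

**Hypothesis 2 (smoothness).** There are a subspace $V$ invariant under all modes, an integer $N\ge1$ and a constant $L>0$ with the following properties. The matrix $\Pi_N$ always maps $\mathbb R^d$ into $V$. For every Borel function with $|f|\le1$, the map
$$v\mapsto\mathbb E[f(v+R_N)\mid s_1,\dots,s_N]$$
is $C^2$ on $V$, with gradient bounded by $L$ and Hessian bounded by $L^2$.

**Hypothesis 3 (irreducibility).** No subspace of $V$ other than $\{0\}$ and $V$ is invariant under all modes.

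For nondegenerate Gaussian noise independent of the modes, Hypothesis 2 holds with $V=\mathbb R^d$ and $N=1$. The subspace $V$ is there to cover switched ARX systems,

$$y_t=w_{s_t}^Tx_t+\eta_t,\qquad x_t=(y_{t-1},\dots,y_{t-n_a},u_{t-1},\dots,u_{t-n_b})^T. \tag{3}$$

**Proposition 1.** *In (3), let $(s_t)$, $(u_t)$ and $(\eta_t)$ be independent i.i.d. sequences with finite variances. If $\eta_t$ has a density with two integrable weak derivatives, then $X_t=x_{t+1}$ satisfies (2) and Hypothesis 2. Hypothesis 3 holds if no complex number is a root of all the polynomials $z^{n_a}-\sum_{i=1}^{n_a}w_{j,i}z^{n_a-i}$, $j=1,\dots,C$.*

The proof is in Appendix D.

Since $(X_t)$ is a Markov chain, its mixing coefficients are (Bradley, 2005)

$$\beta(k)=\int\|P^k(x,\cdot)-\pi\|_{\rm TV}\,\pi(dx),\qquad \alpha(k)=\sup_{E,F}\big|\mathbb P(X_0\in E,X_k\in F)-\pi(E)\pi(F)\big|,$$

where $\|\cdot\|_{\rm TV}$ is the supremum over Borel sets. Both are nonincreasing, and $\alpha(k)\le\beta(k)$.

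**Remark 1.** The formula displayed for $\beta(k)$ by Metakalard et al. (2026) defines $\alpha(k)$, whereas their coupling argument uses $\beta(k)$. Our results cover both. The coefficient of the data $(x_t,y_t)$ in (3) lies between $\beta(k)$ and $\beta(k-1)$, so it has the same rate, and likewise for $\alpha$. Clipping the recorded data preserves the upper bounds. The lower bounds concern the unclipped trajectory.

Below, $\rho$ denotes the spectral radius. The letters $c$ and $K$ denote positive constants that do not depend on $k$ and may change from line to line.

## 3. Mixing Bounds for Switched Systems

The first bound below is the classical contraction argument. The second uses moments of order greater than one, at the price of a term involving the averaged mode.

**Theorem 1.** *Assume Hypotheses 1 and 2, let $\kappa(q)<1$, and set $D=L\,m_N(2)^{1/2}$. If $0<q\le1$, then*

$$\beta(k+N)\le2D^q\,\mathbb E|X_0|^q\,m_k(q). \tag{4}$$

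*If $1<q\le2$, then*

$$\beta(k+N)\le2D^q\,\mathbb E|X_0|^q\,m_k(q)+\mathbb E|X_0|\,\big(D\|\bar A^k\|+2D^qb_qS_k(q)\big), \tag{5}$$

*where $b_q=\mathbb E[|\xi_1|^{q-1}\|A_1\|]$ and $S_k(q)=\sum_{j=0}^{k-1}m_j(q)\|\bar A^{k-1-j}\|$.*

*Proof.* Compare both $P^{k+N}(x,\cdot)$ and $\pi=\pi P^{k+N}$ with $P^{k+N}(0,\cdot)$. This gives

$$\beta(k+N)\le\int\sup_f|P^kf(x)-P^kf(0)|\,\pi(dx), \tag{6}$$

where the supremum is over $f=P^Ng$ with $|g|\le1$. By Hypothesis 2, such functions satisfy $|f|\le1$, $|\nabla f|\le D$ and $\|\nabla^2f\|\le D^2$.

If $q\le1$, then $|f(x)-f(x')|\le2D^q|x-x'|^q$. Since $X_k^x-X_k^0=\Pi_kx$, inequality (4) follows.

Now let $q>1$. Consider any $f$ whose gradient, written as a row vector, is bounded and $(q-1)$-Hölder with constant $H$. Then $\nabla P^kf(x)=\mathbb E[\nabla f(X_k^x)\Pi_k]$ is $(q-1)$-Hölder with constant $Hm_k(q)$. With $G_k=\nabla P^kf(0)$, we obtain

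$$|P^kf(x)-P^kf(0)-G_kx|\le Hm_k(q)|x|^q. \tag{7}$$

Conditioning on the first step gives $G_{k+1}=\mathbb E[\nabla P^kf(\xi_1)A_1]$. Hence $|G_{k+1}-G_k\bar A|\le Hb_qm_k(q)$, and by iteration

$$|G_k-G_0\bar A^k|\le Hb_qS_k(q). \tag{8}$$

The functions in (6) have $|G_0|\le D$ and $H\le2D^q$. Substituting (7) and (8) proves (5). ∎

**Remark 2.** For a mean-square stable system, (5) can be evaluated at $q=2$ by linear algebra. Indeed, $m_k(2)\le\operatorname{tr}\Sigma_k$, where $\Sigma_0=I$ and $\Sigma_{k+1}=\mathbb E[A_1\Sigma_kA_1^T]$, and the first two moments of $X_0$ solve linear equations.

## 4. The Exact Mixing Rate

Define

$$\lambda_1=\inf_{0<q\le1}\kappa(q),\qquad\lambda_2=\inf_{0<q\le2}\kappa(q).$$

Under Hypothesis 1, $\lambda_2\le\lambda_1<1$. The main result says that optimizing Theorem 1 over $q$ gives the true rate. It is proved in Appendices A–C.

**Theorem 2.** *Under Hypotheses 1–3,*

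$$\lim_{k\to\infty}\alpha(k)^{1/k}=\lim_{k\to\infty}\beta(k)^{1/k}=\lambda_\star:=\operatorname{median}\{\lambda_2,\ \rho(\bar A),\ \lambda_1\}. \tag{9}$$

In other words, the rate is the spectral radius of the averaged mode, projected onto the interval $[\lambda_2,\lambda_1]$.

The formula reflects three ways of remembering the initial state. It can shift the mean of $X_k$, at rate $\rho(\bar A)$. It can change the spread of $X_k$, at rate $\kappa(2)$. It can also survive along rare switching sequences that fail to contract, which corresponds to an infimum of $\kappa$ located below $q=2$. When that infimum is located below $q=1$, the averaged mode has no influence on the rate.

**Corollary 1 (shortest spacing).** *Assume Hypotheses 1–3 and $\lambda_\star>0$, and fix $\delta\in(0,1)$. The smallest spacing $a_n$ satisfying (1) and the resulting effective sample size obey*

$$a_n\sim\frac{\ln n}{\ln(1/\lambda_\star)},\qquad\mu'\sim\frac{n\ln(1/\lambda_\star)}{\ln n}.$$

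*Proof.* For $a\le n$, the left-hand side of (1) is nonincreasing in $a$. At $a=\lfloor t\ln n/\ln(1/\lambda_\star)\rfloor$, it equals $n^{1-t+o(1)}$. This diverges for $0<t<1$ and vanishes for $t>1$. ∎

The same calculation applies to the block length in the slow-rate bound of Metakalard et al. (2026).

## 5. Bounds with Matching Orders

Theorem 2 leaves room for subexponential factors. In the following two regimes, the coefficients are determined up to constants. The proof is in Appendix C.

**Theorem 3.** *Assume Hypotheses 1 and 2.*

1. *If $\kappa(q)<\rho(\bar A)$ for some $q\in(1,2]$, then*
$$c\|\bar A^k\|\le\alpha(k)\le\beta(k)\le K\|\bar A^k\|.$$
2. *If Hypothesis 3 holds, $\kappa'(2)<0$ and $\rho(\bar A)<\kappa(2)$, then*
$$c\,\kappa(2)^k\le\alpha(k)\le\beta(k)\le K\kappa(2)^k.$$

The derivative exists by Lemma 2 below. The first case contains the classical one of a single mode with $0<\rho(A)<1$, for which $\kappa(2)=\rho(A)^2$.

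**Remark 3.** For even $q$, the value $\kappa(q)$ is the spectral radius of the linear recursion satisfied by the moments of order $q$ of the noiseless system (Protasov, 1997). This recursion preserves a proper cone, so its spectral radius is its largest real eigenvalue. By convexity of $\Lambda$, the inequality $\kappa(4)<\kappa(2)$ implies $\kappa'(2)<0$. Whenever this finite test succeeds, (9) becomes

$$\lambda_\star=\max\big\{\rho(\mathbb EA_1),\ \rho(\mathbb E[A_1\otimes A_1])\big\}.$$

## 6. Examples

### 6.1 First-order systems

Let $y_t=\theta_{s_t}y_{t-1}+\eta_t$, with Gaussian noise and two equiprobable modes. Then $\kappa(q)=(|\theta_1|^q+|\theta_2|^q)/2$ and $\rho(\bar A)=|\theta_1+\theta_2|/2$. Table 1 shows that all the regimes already occur here.

*Table 1. Mixing rates of first-order systems.*

| $(\theta_1,\theta_2)$ | Minimizer of $\kappa$ on $(0,2]$ | $\lambda_2$ | $\rho(\bar A)$ | $\lambda_1$ | $\lambda_\star$ |
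|---|---|---|---|---|---|
| $(0.6,\,-0.1)$ | $2$ | 0.185 | 0.250 | 0.350 | 0.250 |
| $(0.5,\,-0.5)$ | $2$ | 0.250 | 0 | 0.500 | 0.250 |
| $(2^{1/4},\,-2^{-1/2})$ | $4/3$ | 0.945 | 0.241 | 0.948 | 0.945 |
| $(2,\,1/4)$ | $1/3$ | 0.945 | 1.125 | 0.945 | 0.945 |

In the second row, the contraction bound asks for twice the necessary spacing. In the last row, the averaged system is unstable, yet the rate is $3\cdot2^{-5/3}<1$.

Hypothesis 3 cannot simply be removed. Append to the last system an independent Gaussian autoregression with coefficient $0.9$. The $\beta$-coefficient of an independent pair is at most the sum of the two coefficients, so the rate remains $3\cdot2^{-5/3}$. However, $\kappa(q)$ becomes $\max\{(2^q+4^{-q})/2,\ 0.9^q\}$. Its infimum is strictly larger, because $0.9^{1/3}>0.96$.

### 6.2 A switched ARX benchmark

The example of Metakalard et al. (2026), taken from Massucci, Lauer and Gilson (2022), has the form (3) with $n_a=n_b=2$ and three equiprobable modes. We take the noise to be Gaussian. The autoregressive coefficients are

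$$(\theta,\theta')\in\{(-0.4,\ 0.25),\ (1.55,\ -0.58),\ (1,\ -0.24)\}.$$

The poles $0.4$ and $0.6$ of the third mode are not poles of the first, so Proposition 1 applies. The system is unstable under arbitrary switching, since $\rho(A(2)^2A(1))\approx1.30$. The averaged mode has $\rho(\bar A)=\sqrt{0.19}\approx0.436$.

The input block is nilpotent and does not affect $\kappa$. Without input and noise, the moments $\mathbb E[y_t^{q-j}y_{t-1}^j]$, $0\le j\le q$, evolve by the matrix

$$(M_q)_{ji}=\binom{q-j}{i}\,\mathbb E\big[\theta^{\,q-j-i}(\theta')^i\big]\quad\text{for }i+j\le q,$$

with all other entries zero. To six decimals, the characteristic polynomials of $M_2$ and $M_4$ are

$$z^3-0.997500z^2+0.214175z-0.028912,$$

$$z^5-0.824585z^4+0.128510z^3-0.056487z^2+0.000785z-0.000075.$$

The first has a single real root, $\kappa(2)\approx0.7675$, so Hypothesis 1 holds. The second is positive on $[0.76,\infty)$, so $\kappa(4)<0.76<\kappa(2)$. Remark 3 and Theorem 3 give

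$$c\,\lambda_\star^k\le\beta(k)\le K\lambda_\star^k,\qquad\lambda_\star=0.7675\ldots,\qquad a_n\sim(3.78\ldots)\ln n.$$

The cited experiment uses $n=80\,000$ and $a=21$, for which $(\mu'-1)\lambda_\star^a\approx15$. The asymptotic rule suggests $a\approx43$ instead. Since $c$ and $K$ have not been evaluated, this comparison does not decide whether (1) holds at that sample size.

## 7. Conclusions

The mixing rate of an irreducible randomly switched linear system is determined by its averaged mode and by the moments of order at most two of its matrix products. This identifies the effective sample size available to spaced-point error bounds, and in the benchmark reduces it to an eigenvalue computation.

Markovian switching, reducible families of modes and the subexponential factors outside Theorem 3 remain to be studied.

## References

- Alsmeyer, G. (2003). On the Harris recurrence of iterated random Lipschitz functions and related convergence rate results. *J. Theoret. Probab.*, 16.
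- Berger, M.A. and Wang, Y. (1992). Bounded semigroups of matrices. *Linear Algebra Appl.*, 166.
- Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys*, 2.
- Feigin, P.D. and Tweedie, R.L. (1985). Random coefficient autoregressive processes: a Markov chain analysis of stationarity and finiteness of moments. *J. Time Ser. Anal.*, 6.
- Feng, D.-J. (2009). Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices. *Israel J. Math.*, 170.
- Feng, D.-J. and Käenmäki, A. (2011). Equilibrium states of the pressure function for products of matrices. *Discrete Contin. Dyn. Syst.*, 30.
- Geiger, J., Kersting, G. and Vatutin, V.A. (2003). Limit theorems for subcritical branching processes in random environment. *Ann. Inst. H. Poincaré Probab. Statist.*, 39.
- Hennion, H. and Hervé, L. (2001). *Limit Theorems for Markov Chains and Stochastic Properties of Dynamical Systems by Quasi-Compactness*. Springer.
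- Lovas, A., Rásonyi, M. and Truquet, L. (2025). Sharp mixing rates for Markov chains on general spaces with unbounded random environments. arXiv:2512.15104.
- Lund, R.B. and Tweedie, R.L. (1996). Geometric convergence rates for stochastically ordered Markov chains. *Math. Oper. Res.*, 21.
- Madras, N. and Sezer, D. (2010). Quantitative bounds for Markov chain convergence: Wasserstein and total variation distances. *Bernoulli*, 16.
- Massucci, L., Lauer, F. and Gilson, M. (2022). A statistical learning perspective on switched linear system identification. *Automatica*, 145.
- Metakalard, A., Lauer, F., Colin, K. and Gilson, M. (2026). Uniform error bounds for quantized dynamical models. arXiv preprint.
- Pham, D.T. (1986). The mixing property of bilinear and generalised random coefficient autoregressive models. *Stochastic Process. Appl.*, 23.
- Protasov, V.Yu. (1997). The generalized joint spectral radius. A geometric approach. *Izv. Math.*, 61.
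- Roberts, G.O. and Rosenthal, J.S. (2002). One-shot coupling for certain stochastic recursive sequences. *Stochastic Process. Appl.*, 99.
- Stelzer, R. (2009). On Markov-switching ARMA processes: stationarity, existence of moments, and geometric ergodicity. *Econometric Theory*, 25.

## Appendix A. Technical Lemmas

Hypotheses 1 and 2 are assumed in Appendices A–C. We write $\|M\|_V$ for the norm of $M$ restricted to $V$, and $A_I$ for the product of modes along a word $I$.

**Lemma 1.**

1. *If $|f|\le1$ and $\nu$ is a measure with $0\le\nu\le\pi$, then $\big|\int(P^kf-\pi f)\,d\nu\big|\le4\alpha(k)$.*
2. *For each $h\in V$ with $|h|<1/L$, there is a nonzero measure $\nu_h$ with bounded support such that $\nu_h$ and its translates by $\pm h$ are all at most $\pi$.*

*Proof.* The integral in part 1 is the covariance of $f(X_k)$ and $(d\nu/d\pi)(X_0)$. Both variables are bounded by one, so the standard covariance inequality for $\alpha$ gives the bound.

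For part 2, write $X_N=\Pi_NX_0+R_N$ and condition on $X_0$ and the modes. Hypothesis 2 shows that the translates of $\pi$ by $\pm h$ are within $L|h|/2$ of $\pi$ in total variation. The minimum of these three measures therefore has mass at least $1-L|h|>0$. Restrict it to a large ball. ∎

The next lemma adapts results of Feng (2009) and Feng and Käenmäki (2011). We include a proof to cover unequal probabilities and the subspace $V$.

**Lemma 2.** *Assume Hypothesis 3 and $\kappa>0$.*

1. *For all $h\in V$ and all nondecreasing $\psi\ge0$, with $c$ independent of both,*
$$\sum_{i=0}^{d-1}\mathbb E\psi(|\Pi_{k+i}h|)\ge c\,\mathbb E\psi(c|h|\,\|\Pi_k\|_V).$$
2. *Uniformly in $q\in(0,3]$, we have $\kappa(q)^k\le\mathbb E\|\Pi_k\|_V^q\le m_k(q)\le K\kappa(q)^k$.*
3. *The function $\Lambda$ is differentiable on $(0,3)$. For each $q$ in this interval, each $\varepsilon>0$ and all large $k$,*
$$\mathbb E\Big[\|\Pi_k\|_V^q\,;\ \big|\ln\|\Pi_k\|_V-k\Lambda'(q)\big|\le\varepsilon k\Big]\ge\tfrac12\kappa(q)^k. \tag{A.1}$$

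*Proof.* **Part 1.** For nonzero $h\in V$, the spaces $\operatorname{span}\{A_Ih:|I|\le i\}$ grow strictly until they become invariant. Hence the words of length less than $d$, including the empty word, already span $V$. By compactness, for all matrices $M$ and all $h\in V$,

$$\max_{|I|<d}|MA_Ih|\ge c\|M\|_V|h|. \tag{A.2}$$

These finitely many words have probabilities bounded below, which proves part 1.

**Part 2.** The sequence $\tilde m_k=\mathbb E\|\Pi_k\|_V^q$ is submultiplicative, and $\tilde m_k\le m_k(q)\le K\tilde m_{k-N}$ for $k\ge N$. Thus $\tilde m_k^{1/k}\to\kappa(q)$ and $\tilde m_k\ge\kappa(q)^k$.

By (A.2), any two words $J,J'$ can be joined by a word $I$ with $|I|<d$ so that

$$c\|A_J\|_V\|A_{J'}\|_V\le\|A_JA_IA_{J'}\|_V\le K\|A_J\|_V\|A_{J'}\|_V. \tag{A.3}$$

Consequently, $c\,\tilde m_k\tilde m_l\le\sum_{i<d}\tilde m_{k+l+i}\le K\tilde m_{k+l}$. A constant multiple of $\tilde m_k$ is therefore supermultiplicative, and $\tilde m_k\le K\kappa(q)^k$. The constants are uniform on $(0,3]$, where the convex function $\Lambda$ is bounded below. Part 2 follows.

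**Part 3.** Let $\gamma_-\le\gamma_+$ be the one-sided derivatives of $\Lambda$ at $q$. Let $Q_k$ be the image of the measure $\kappa(q)^{-k}\|\Pi_k\|_V^q\,d\mathbb P$ under $z=k^{-1}\ln\|\Pi_k\|_V$. By part 2, for small $|t|$,

$$1\le e^{-k(\Lambda(q+t)-\Lambda(q))}\int e^{tkz}\,dQ_k\le K. \tag{A.4}$$

In particular, $Q_k$ has mass in $[1,K]$. By Chernoff's inequality, its mass outside any neighborhood of $[\gamma_-,\gamma_+]$ tends to zero. It thus suffices to prove $\gamma_-=\gamma_+$.

We first claim that, for every $\varepsilon>0$,

$$\liminf_kQ_k(|z-\gamma_\pm|\le\varepsilon)\ge1/(2e). \tag{A.5}$$

Choose $T$ with $Ke^{-T\varepsilon}\le1/2$. Taking $t=T/k$ and $t=2T/k$ in (A.4) shows that $e^{T(z-\gamma_+)}$ has integral at least one and a bounded second moment. The region $z<\gamma_+-\varepsilon$ contributes at most $1/2$ to the integral. The region $z>\gamma_++\min(\varepsilon,1/T)$ contributes $o(1)$, by Cauchy–Schwarz. Between them the integrand is at most $e$. This proves (A.5) for $\gamma_+$, and negative values of $t$ give it for $\gamma_-$.

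Now fix $\omega\in(0,1)$. Using (A.3), join the words of length $\lfloor\omega k\rfloor$ counted in (A.5) for $\gamma_+$ to those of length $k-\lfloor\omega k\rfloor$ counted for $\gamma_-$. Distinct pairs give distinct words, so for large $k$

$$\sum_{i<d}Q_{k+i}\big(|z-\omega\gamma_+-(1-\omega)\gamma_-|\le2\varepsilon\big)\ge c,$$

with $c$ independent of $\omega$ and $\varepsilon$. If $\gamma_-<\gamma_+$, arbitrarily many of these intervals can be made disjoint. This contradicts the bound $dK$ on the total mass. ∎

## Appendix B. Three Lower Bounds

Fix a basis $\mathcal H$ of $V$ whose vectors have norm less than $1/L$.

### B.1 Memory carried by the mean

**Lemma 3.** *If $\kappa(q)<\rho(\bar A)$ for some $q\in(1,2]$, then $\alpha(k)\ge c\|\bar A^k\|$.*

*Proof.* By the Jordan form, $\|\bar A^k\|$ is comparable to $(k+1)^l\rho(\bar A)^k$ for some integer $l\ge0$. Hence

$$m_k(q)+S_k(q)\le K\|\bar A^k\|. \tag{B.1}$$

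Take $f(x)=T\sin(x_i/T)$. It satisfies $|f|\le T$, $G_0=e_i^T$ and $H\le2T^{1-q}$. For $h\in\mathcal H$ and $x$ in the support of $\nu_h$, inequalities (7), (8) and (B.1) give

$$\big|P^kf(x+h)-P^kf(x)-(\bar A^kh)_i\big|\le KT^{1-q}\|\bar A^k\|.$$

The range of $\bar A^N=\mathbb E\Pi_N$ lies in $V$. Therefore

$$\max_{i\le d,\ h\in\mathcal H}|(\bar A^kh)_i|\ge c\|\bar A^{k+N}\|\ge c\|\bar A^k\|.$$

Integrate against $\nu_h$ for a maximizing pair. Lemma 1 yields $8T\alpha(k)\ge(c-KT^{1-q})\|\bar A^k\|$, with $c,K$ independent of $T$. A large fixed $T$ concludes the proof. ∎

### B.2 Memory carried by the spread

Contributions of different switching sequences could cancel. A convex test function prevents this, because all its second differences have the same sign.

**Lemma 4.** *Assume Hypothesis 3 and $\lambda_2=\kappa(q)>0$ for some $q\in(1,2]$. Then $\liminf\alpha(k)^{1/k}\ge\lambda_2$. If $\kappa'(2)<0$, then $\alpha(k)\ge c\,\kappa(2)^k$.*

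*Proof.* Write $\Delta_vf(z)=f(z+v)+f(z-v)-2f(z)$, and let $\varphi(z)=\sqrt{1+|z|^2}$. Since $\nabla^2\varphi\succeq\varphi^{-3}I$,

$$\Delta_v\varphi(z)\ge|v|^2(1+|z|+|v|)^{-3}.$$

Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on the unit ball and zero outside the ball of radius two. For $T\ge1$, put $\varphi_T=\varphi\,\chi(\cdot/T)$, so that $|\varphi_T|\le3T$. The function $\varphi-\varphi_T$ has gradient at most $K$ and Hessian at most $K/T$. Thus

$$|\Delta_v(\varphi-\varphi_T)|\le K\min(|v|,|v|^2/T)\le KT^{1-q}|v|^q.$$

We have $\Delta_hP^k\varphi_T(x)=\mathbb E\,\Delta_{\Pi_kh}\varphi_T(X_k^x)$. By Lemma 1, the integral of this quantity against $\nu_h$ is at most $48T\alpha(k)$. Sum over $h\in\mathcal H$ and set $W_k=1+\|\Pi_k\|+|R_k|$. Since the measures $\nu_h$ have bounded supports,

$$T\alpha(k)\ge c\,\mathbb E\big[\|\Pi_k\|_V^2W_k^{-3}\big]-KT^{1-q}\kappa(q)^k, \tag{B.2}$$

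with $c,K$ independent of $T$.

To control $W_k$, take $\tau\in(0,1]$, expand $R_k$, and split $\Pi_k$ at the time of each noise term. Independence and Lemma 2 give

$$\begin{aligned}\mathbb E\big[\|\Pi_k\|^qW_k^\tau\big]&\le m_k(q)+m_k(q+\tau)+K\sum_{j=1}^km_{j-1}(q)\,m_{k-j}(q+\tau)\\&\le K\kappa(q)^k\sum_{i=0}^k\Big(\frac{\kappa(q+\tau)}{\kappa(q)}\Big)^i.\end{aligned} \tag{B.3}$$

Since $q$ minimizes $\kappa$ on $(0,2]$, there are two cases.

*Case $q=2$ and $\kappa'(2)<0$.* For small $\tau$, the last sum in (B.3) is bounded. By Markov's inequality, there is a constant $w$ with $\mathbb E[\|\Pi_k\|^2;W_k>w]\le\kappa(2)^k/2$. By Lemma 2, the expectation in (B.2) is then at least $\kappa(2)^k/(2w^3)$. A large fixed $T$ gives $\alpha(k)\ge c\,\kappa(2)^k$.

*Case $\kappa'(q)=0$.* Given $\varepsilon>0$, choose $\tau$ with $\kappa(q+\tau)\le\kappa(q)e^{\tau\varepsilon/2}$. Then (B.3) gives
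$$\mathbb E\big[\|\Pi_k\|^q;\,W_k>e^{\varepsilon k}\big]=o(\kappa(q)^k).$$
On the event in (A.1), we have $\|\Pi_k\|_V^2\ge e^{-\varepsilon k}\|\Pi_k\|_V^q$. The expectation in (B.2) is therefore at least $e^{-4\varepsilon k}\kappa(q)^k/4$ for large $k$. Taking $T=e^{5\varepsilon k/(q-1)}$ yields

$$\liminf_k\alpha(k)^{1/k}\ge\kappa(q)\,e^{-4\varepsilon-5\varepsilon/(q-1)}.$$

Let $\varepsilon\to0$. ∎

### B.3 Memory carried by rare switching sequences

For $q\le1$, the truncation error in (B.2) no longer vanishes. Instead, we first drive the state far from the origin and then compare the system with its noiseless version.

**Lemma 5.** *Assume Hypothesis 3, and that some product of modes has spectral radius greater than one. Let $q\in(0,1]$ satisfy $\kappa(q)<1$ and $\gamma:=\Lambda'(q)\ge0$. Then*
$$\liminf_k\alpha(k)^{1/k}\ge\Gamma:=\kappa(q)e^{-q\gamma}.$$

*Proof.* **Step 1: large initial states.** Let $\Phi=A_J$ have spectral radius $\sigma>1$. Repeating $J$ if necessary, assume that its length $\ell$ is at least $N$, so the range of $\Phi$ lies in $V$. A leading left eigenvector of $\Phi$ then does not vanish on $V$. We can thus fix $h\in V$ with $|h|<1/L$ and $|\Phi^jh|\ge c\sigma^j$ for all $j$.

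Fix $\omega\in(0,1)$, and put $j=\lceil\omega k\rceil$ and $T=\sigma^j$. Let $E_j$ be the event that the first $j\ell$ modes repeat the word $J$ and that the corresponding noises have norm at most $K_0$. For a large fixed $K_0$, we have $\mathbb P(E_j)=p_0^j$, where $p_0>0$ does not depend on $\omega$.

Draw $x$ from the normalization of $\nu_h$ and, independently, draw the modes and noises conditionally on $E_j$. Set $U=X_{j\ell}^x$ and $U'=X_{j\ell}^{x+h}$. Then

$$U'-U=\Phi^jh,\qquad|U|,|U'|\le Kk^dT.$$

By stationarity, the laws of $U$ and $U'$ are at most $Kp_0^{-j}\pi$. Lemma 1 gives, for $|f|\le1$ and $l\ge k$,

$$\mathbb E\big[P^lf(U)+P^lf(U')-2\pi f\big]\le Kp_0^{-j}\alpha(k). \tag{B.4}$$

**Step 2: removing the noise.** Let $P_0g(x)=\mathbb Eg(A_1x)$, and let $[g]_r$ be the $r$-Hölder seminorm. Both $P^i$ and $P_0^i$ multiply this seminorm by at most $m_i(r)$. For $0<\tau<q$,

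$$\begin{aligned}\big|(P-P_0)g(x)-(P-P_0)g(x')\big|&\le2[g]_q\,\mathbb E\min\big(|\xi_1|,|A_1(x-x')|\big)^q\\&\le K[g]_q|x-x'|^{q-\tau}.\end{aligned}$$

Since $\Lambda'(q)\ge0$, we can fix $\tau$ so small that $\kappa(q-\tau)\le\kappa(q)\sigma^{\omega\tau/2}$. Use the identity $P^l-P_0^l=\sum_{i<l}P^{l-1-i}(P-P_0)P_0^i$ together with Lemma 2. For $k\le l<k+d$, this gives

$$[P^lg-P_0^lg]_{q-\tau}\le Kk\,\kappa(q)^kT^{\tau/2}[g]_q.$$

Apply this to $f(x)=\min\{1,|x|/(Te^{\gamma k})\}$. We have $[f]_q\le(Te^{\gamma k})^{-q}$ and $P_0^lf(0)=0$. Moreover,

$$|P^lf(0)-\pi f|\le m_l(q)\,[f]_q\,\mathbb E|X_0|^q\le K\Gamma^kT^{-q}.$$

For $z\in\{U,U'\}$, it follows that

$$P^lf(z)-\pi f\ge P_0^lf(z)-Kk^{d+1}\Gamma^kT^{-\tau/2}. \tag{B.5}$$

**Step 3: the noiseless term.** The function $f$ satisfies $f(z)+f(z')\ge f(z'-z)$. By part 1 of Lemma 2,

$$\sum_{l=k}^{k+d-1}\big(P_0^lf(U)+P_0^lf(U')\big)\ge\sum_{l=k}^{k+d-1}P_0^lf(\Phi^jh)\ge c\,\mathbb E\min\{1,\,c\|\Pi_k\|_Ve^{-\gamma k}\}.$$

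For large $k$, the event in (A.1) has probability at least $\Gamma^ke^{-\varepsilon k}/2$. The right-hand side is therefore at least $c\,\Gamma^ke^{-2\varepsilon k}$.

Take $\varepsilon<\omega\tau\ln\sigma/4$. The error in (B.5) is then negligible in comparison. Summing (B.4) over $l$ gives

$$\alpha(k)\ge c\,p_0^j\,\Gamma^ke^{-2\varepsilon k}$$

for large $k$. Take $k$th roots, then let $\varepsilon\to0$ and $\omega\to0$. ∎

## Appendix C. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* By (4), $\limsup\beta(k)^{1/k}\le\lambda_1$. This settles the case $\kappa\equiv0$, so assume $\kappa>0$.

*Case $\lambda_2<\lambda_1$.* The infimum $\lambda_2$ is attained at some $q\in(1,2]$, and convexity gives $\lambda_1=\kappa(1)$. Since $\bar A^k=\mathbb E\Pi_k$, we have $\rho(\bar A)\le\kappa(1)$. Hence $\lambda_\star=\max\{\lambda_2,\rho(\bar A)\}$. Inequality (5) gives the upper bound. The lower bound follows from Lemma 3 if $\rho(\bar A)>\lambda_2$, and from Lemma 4 otherwise.

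*Case $\lambda_2=\lambda_1$.* Here $\lambda_\star=\lambda_1$, and only the lower bound remains. The theorem of Berger and Wang (1992) states that, for a finite family of matrices,
$$\lim_k\max_{|I|=k}\|A_I\|^{1/k}=\sup_{|I|\ge1}\rho(A_I)^{1/|I|}.$$
If this number is at most one, then $\kappa$ is nonincreasing and Lemma 4 applies with $q=2$.

Otherwise, some product has spectral radius greater than one. We have $\Lambda'(1)\ge0$, since a negative derivative would give $\lambda_2<\lambda_1$. If $\Lambda'(q)=0$ for some $q\in(0,1]$, Lemma 5 gives the lower bound $\kappa(q)=\lambda_1$. If not, then $0<\Lambda'(q)\le\Lambda'(1)$ throughout $(0,1]$. In that case $\kappa(q)e^{-q\Lambda'(q)}\to\lambda_1$ as $q\to0$, and Lemma 5 again concludes the proof. ∎

*Proof of Theorem 3.* In case 1, the inequalities $\kappa(q)<\rho(\bar A)\le\kappa(1)\le\kappa(q)^{1/q}$ force $\kappa(q)<1$. The upper bound follows from (5) and (B.1), and the lower bound is Lemma 3.

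In case 2, convexity gives $\kappa(2)=\lambda_2<1$. Lemma 2 and $\rho(\bar A)<\kappa(2)$ imply $m_k(2)+S_k(2)+\|\bar A^k\|\le K\kappa(2)^k$. Apply (5) and Lemma 4. ∎

## Appendix D. Proof of Proposition 1

The vector $X_t=x_{t+1}$ satisfies (2) with $\xi_t=\eta_te_1+u_te_{n_a+1}$, the last term being absent if $n_b=0$. The first row of $A(j)$ is $w_j^T$, row $n_a+1$ is zero, and the other rows shift the stored values. Take $V=\operatorname{span}(e_1,\dots,e_{n_a})$ and $N=\max(n_a,n_b)$. This subspace is invariant. It contains the range of $\Pi_N$ because the input register empties after $n_b$ steps.

Condition on the modes, the inputs and $\eta_1,\dots,\eta_{N-n_a}$. Then $R_N$ is a fixed vector plus the image in $V$ of $(\eta_N,\dots,\eta_{N-n_a+1})$ under a triangular matrix with unit diagonal. This matrix depends only on the modes, so it takes finitely many values. The image therefore has a density on $V$ whose derivatives of orders one and two have uniformly bounded $L^1$ norms. Convolving with $f$ and averaging over the inputs and the earlier noises proves Hypothesis 2.

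Finally, suppose that $W$ is a nonzero proper subspace of $V$ invariant under all modes. On $V$, the modes are companion matrices with cyclic vector $e_1$, so $e_1\notin W$. Hence

$$(A(i)-A(j))W\subset W\cap\mathbb Re_1=\{0\}.$$

All modes thus agree on $W$. Any eigenvalue of their common restriction is a root of all their characteristic polynomials on $V$, which the assumption excludes. ∎
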